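# Frequent-Pattern Joins by Hashing: A VC-Dimension Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apriori-type algorithms repeatedly perform a join: among all pairs of smaller patterns, they look for those whose combination is frequent. For itemsets, locality-sensitive hashing (LSH) makes this step subquadratic when few pairs come near the support threshold. We determine for which other patterns this is possible. Let occurrence in a transaction be decided by any fixed predicate that can be evaluated in constant time, and let the threshold and the tolerance be constants. Under the Orthogonal Vectors hypothesis, the join is truly subquadratic if and only if the predicate has finite VC dimension and a single transaction can be tested for an occurrence in truly subquadratic time. The algorithm is unconditional, uses data-dependent hashing, and makes no error if the test makes none. It applies to sequential patterns, for which we show that the advantage of data-independent LSH tends to zero as the sequences get longer.

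## 1 Introduction

Level-wise pattern mining began with itemsets [3] and soon spread to event sequences [4], time intervals, trees and spatial data. In all these settings, patterns known to be frequent are combined in pairs and the support of each combination is counted. Most combinations turn out to be infrequent. Two lists of $m$ patterns thus cost $m^2$ support counts, even when the output is tiny.

Bera and Pratap [10] proposed to avoid these counts with LSH. The support of a union of two itemsets is an inner product of bit vectors. Hashing can therefore separate pairs of support at least $\theta$ from pairs of support at most $(1-\varepsilon)\theta$. They closed by suggesting that other mining problems, sequential patterns among them, might be treated in the same way.

For other patterns, a transaction contributes more than one bit. In a sequence, one pattern can be followed by another exactly when the earliest end of the first precedes the latest start of the second. In general, each of the two patterns has a *value* in each transaction, and a predicate $R$ on the two values says whether their combination occurs there. The values come from an unbounded domain, so encoding them as bits makes the hashing exponent tend to two. We ask which predicates admit a subquadratic join nevertheless.

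### 1.1 Our contribution

We answer this question for every predicate that can be evaluated in constant time. Throughout, $\theta$ and $\varepsilon$ are constants, $n$ is the number of transactions, and $Z$ is the number of pairs of support above $(1-\varepsilon)\theta$.

**An algorithm (Theorem 4).** Suppose that $R$ has finite VC dimension, and that two lists of values can be tested for a pair in $R$ in truly subquadratic time. Then all frequent pairs can be listed in expected time
$$\tilde O\big(n\,m^{2-2\nu}(1+Z)^{\nu}\big),\qquad \nu=\Omega_R\!\left(\frac{\varepsilon}{\ln(2/(\varepsilon\theta))}\right).$$
The algorithm accesses $R$ only by evaluating it and calling the test. If the test never errs, there are no false negatives and no false positives.

**A dichotomy (Theorem 5).** Under the Orthogonal Vectors hypothesis, both conditions are necessary for any algorithm. Hence a predicate has a fast join either for all thresholds and tolerances or for none.

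**Limits of hashing (Theorems 7 and 8).** For $\theta,\varepsilon\le1/4$, the order $\varepsilon/\ln(1/(\varepsilon\theta))$ is the best that LSH can guarantee, already in VC dimension two. Also, the hash functions must depend on the data. For sequences of length $L$, the best data-independent LSH has exponent $\rho=1-\Theta(1/\ln\ln L)$.

These results concern exponents. Our $\nu$ is small and the logarithmic factors are large, so we claim no practical speed-up.

### 1.2 Related work

Hashing for bit vectors is well developed. See Christiani and Pagh [13] and Ahle and Knudsen [6] for sets, and Andoni and Razenshteyn [9] for data-dependent hashing in Hamming and Euclidean space. Algebraic algorithms [8] have a better dependence on small $\varepsilon$, and our bounds on LSH do not apply to them. Pagh [19] and Ahle [5] removed false negatives from LSH. We borrow the branching process of [13] and Ahle's use of Turán systems.

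For predicates defined by comparisons or real polynomials, a natural Monte Carlo approach is to sample transactions and apply multilevel range searching. Chan [11] gives such range searching algorithms for dominance in logarithmic dimension. That approach relies on geometric decompositions, which we do not assume.

Finite VC dimension is known to help in range searching [12] and in computing graph diameters [15]. Those results do not apply directly, because the relation "is a frequent pair" has unbounded VC dimension even for itemsets. The closest idea is the protocol of Kremer, Nisan and Ron [17], which replaces an input by a nearby member of a small net under a product distribution. We combine this with Dudley's chaining idea, in order to handle every pair and not only most pairs.

Our hardness proof is a short application of Rubinstein's protocol [20] in the framework of Abboud, Rubinstein and Williams [1]. The upper bound in Theorem 7 follows the hypercontractive method used in [6]. Ahle et al. [7] bounded the additive gap of asymmetric LSH on an order relation, whereas Theorem 8 bounds the exponent. Its proof uses the Hilbert matrix, as does work on the discrepancy of greater-than [21].

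### 1.3 Organization of the paper

Section 2 defines the problem and states the results we use. Section 3 presents the algorithm. Section 4 gives the dichotomy, its applications and the limits of LSH. The longer proofs are in the Appendix.

## 2 Background

| Notation | Meaning | Notation | Meaning |
|---|---|---|---|
| $R\subseteq U\times V$ | occurrence predicate | $n$ | number of transactions |
| $N(u)$ | $\{v:(u,v)\in R\}$ | $m\ge2$ | bound on the list lengths |
| $\theta\in(0,1]$ | support threshold | $d\ge1$ | bound on the VC dimension |
| $\varepsilon\in(0,1)$ | tolerance | $\theta'$ | $(1-\varepsilon)\theta$ |

A value occupies constant space, and $R$ is evaluated in constant time. The notation $\tilde O$ hides a factor $\log^{O(1)}(nm)$. Hidden constants in running times, including this exponent, may depend on $R,\theta,\varepsilon$.

### 2.1 The join step of Apriori

The input consists of a list $A$ of vectors in $U^n$ and a list $B$ of vectors in $V^n$, each of length at most $m$. Lists may have repeated entries. The *support* of a pair is
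$$\operatorname{supp}(x,y)=\frac1n\,\big|\{t:(x_t,y_t)\in R\}\big|.$$
A pair is *frequent* if its support is at least $\theta$, and *infrequent* if its support is at most $\theta'$. Let $Z$ be the number of pairs that are not infrequent. The task is to output exactly the frequent pairs. Itemsets are the case $U=V=\{0,1\}$, $R=\{(1,1)\}$.

A *rectangle* is a product of two sublists. The *area* of a set of pairs is the fraction of all pairs that it contains.

**Definition 1.** $R$ has a *fast join* at $(\theta,\varepsilon)$ if, for some $\nu>0$, a randomized algorithm solves the join with probability at least $2/3$ in expected time $\tilde O(n\,m^{2-2\nu}(1+Z)^\nu)$.

$R$ has a *fast test* with exponent $\delta\in(0,1]$ if a bounded-error algorithm decides in time $O(w^{2-\delta})$ whether two lists of at most $w$ values contain a pair in $R$.

### 2.2 Locality-sensitive hashing

A pair $(x,y)$ *collides* under maps $h,g$ if $h(x)=g(y)$.

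**Definition 2.** Let $U,V$ be finite. Numbers $p_1,p_2\in(0,1)$ are *attainable* if, for some $\zeta>0$, every instance with $Z\le\zeta|A||B|$ admits random maps $h$ on $A$ and $g$ on $B$ such that

- each frequent pair collides with probability at least $p_1$, and
- a uniformly random pair collides with probability at most $p_2$.

The *gain* of $R$ is the supremum of $1-\ln p_1/\ln p_2$ over attainable $p_1,p_2$.

The *oblivious gain* is defined in the same way for random maps on $U^n$ and $V^n$ whose distribution depends only on $n$. In that case, for every $n$, each frequent pair must collide with probability at least $p_1$ and each infrequent pair with probability at most $p_2$.

The gain is $1-\rho$ in the usual notation. Padding followed by a standard LSH, as in [10], is oblivious.

### 2.3 VC dimension and Orthogonal Vectors

The VC dimension of $R$ is the supremum of the sizes of finite sets $S\subseteq V$ all of whose subsets have the form $N(u)\cap S$. If it is at most $d$, the following hold.

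- **Sauer–Shelah lemma.** The sets $N(u)$ have at most $(k+1)^d$ distinct intersections with any $k$ values.
- **Haussler's packing theorem [16].** Fix a probability distribution on a finite subset of $V$, and let $0<\eta\le1$. A family of sets $N(u)$ whose pairwise symmetric differences have probability above $\eta$ has at most $e(d+1)(2e/\eta)^d\le(30/\eta)^d$ members.

The Orthogonal Vectors problem asks whether two lists of $m$ vectors in $\{0,1\}^k$ contain an orthogonal pair. The *Orthogonal Vectors hypothesis* (OVH) says that for every $\delta>0$ there is a $c$ such that no bounded-error algorithm solves it for $k=\lceil c\log m\rceil$ in time $O(m^{2-\delta})$. It follows from the randomized Strong Exponential Time Hypothesis [22].

**Rubinstein's protocol [20].** For $2\le T\le k$, there is a protocol of the following form, computable in time $\operatorname{poly}(k)$ for fixed $T$. Alice and Bob hold vectors in $\{0,1\}^k$.

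1. Merlin sends Alice $O(k\log T/T)$ bits.
2. Alice and Bob toss $O(\log k)$ common coins.
3. Bob sends Alice $O(T\log T)$ bits, and she accepts or rejects.

If the vectors are orthogonal, some message of Merlin makes Alice always accept. Otherwise she accepts with probability at most $1/2$, whatever Merlin sends.

## 3 The join algorithm

In this section $R$ has VC dimension at most $d$. Set
$$\eta=\frac{\varepsilon\theta}{72},\qquad \gamma=\frac{\varepsilon}{24\,d\,\ln(30/\eta)},\qquad \lambda=\frac1{5d}.$$

The first lemma covers the occurrences in one transaction by rectangles. The cover has little excess area, even when small rectangles are charged more than their area. The bound does not depend on the number of distinct values.

**Lemma 1 (Covering).** Let $A',B'$ be nonempty lists of at most $m$ values, in which $R$ has area $r$. Then the pairs in $R$ can be covered by rectangles whose areas $\alpha_i$ satisfy
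$$\sum_i\alpha_i^{1-\gamma}\le e^{\varepsilon/8}\Big(r+\frac{\varepsilon\theta}{8}\Big).$$
No rectangle separates equal values. If $A'$ has at most $L$ distinct values, the cover can be computed in time $\tilde O(L^2m)$.

To compute these covers quickly, we first reduce the number of distinct values. This is the only use of the test.

**Lemma 2 (Rounding).** Suppose that $R$ has an error-free fast test with exponent $\delta$, and fix one transaction. In expected time $\tilde O(m^{2-\lambda\delta/4})$ we can do both of the following:

- replace each value of $A$ by one of $O(m^{1/5})$ representatives, so that $R$ changes on $\tilde O(m^{2-\lambda})$ pairs in expectation;
- list all *lost* pairs, those on which $R$ changes from true to false.

Applying Lemma 1 recursively gives the hash buckets. Each cover is computed afresh for the rectangle being split.

**Lemma 3 (Hashing).** Consider an instance with $n_1$ transactions, in each of which $A$ takes $O(m^{1/5})$ distinct values. Let $Z_1$ pairs have support above $(1-3\varepsilon/4)\theta$. A list of candidates that always contains every frequent pair can be produced in expected time
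$$n_1^{O(1)}\cdot\tilde O\Big(m^{8/5}+m^2\big(m^{-\lambda}+Z_1/m^2\big)^{\gamma}\Big).$$

Index the transactions by $\mathbb Z_n$, and let $n_1=\lceil 8\ln(nm^2)/(\varepsilon\theta)^2\rceil$.

> **Algorithm 1: Join**
>
> 1. Draw $s_1,\dots,s_{n_1}\in\mathbb Z_n$ uniformly and independently. For $z\in\mathbb Z_n$, *block* $z$ consists of the transactions $s_1+z,\dots,s_{n_1}+z$.
> 2. For each block:
>    - (a) Round each of its transactions by Lemma 2. The lost pairs become candidates.
>    - (b) Obtain further candidates by applying Lemma 3 to the rounded block.
>    - (c) Keep the candidates whose support in the unrounded block is at least $\theta$.
> 3. Remove duplicates among the kept pairs. Count their supports in the whole database and output the frequent ones.

**Theorem 4.** Let $R$ have VC dimension at most $d$ and a fast test with exponent $\delta$. Then $R$ has a fast join at every $(\theta,\varepsilon)$, with
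$$\nu=\min\{\lambda\delta/8,\ \lambda\gamma/2\}.$$
If the test never errs, neither does the join.

*Proof.* Suppose first that the test never errs.

**Correctness.** For every choice of the $s_i$, the average over $z$ of a pair's support in block $z$ equals its true support. So a frequent pair has support at least $\theta$ in some block. If it is lost in that block, it is a candidate in (a). Otherwise rounding does not lower its support, and it is a candidate in (b). It survives (c) and is output. Step 3 outputs nothing else.

**Overhead.** Each block consists of independent uniform transactions. By Hoeffding's inequality, an infrequent pair has support above $(1-3\varepsilon/4)\theta$ in a given block with probability at most $1/(nm^2)$. In expectation, therefore, at most $Z+1$ pairs exceed this level in some block. The counting in step 3 costs $O(n(Z+1))$ in expectation. Step (a) costs $\tilde O(m^{2-\lambda\delta/4})$ per block. Step (c) and the removal of duplicates cost $\tilde O(1)$ per candidate.

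**Savings.** In a rounded block, $\mathbb E Z_1\le Z+1+\tilde O(m^{2-\lambda})$. By Lemma 3 and Jensen's inequality, step (b) has expected cost
$$\tilde O\big(m^{8/5}+m^{2-\lambda\gamma}+m^2(Z/m^2)^\gamma\big).$$
Since $Z\le m^2$, all costs per block are $\tilde O(m^{2-2\nu}(1+Z)^\nu)$. Summing over the $n$ blocks and adding step 3 gives the bound.

If the test has bounded error, take the majority of $O(\log(nm))$ runs in each call. There are polynomially many calls, so all are correct with high probability. Wrong answers add only $O(1)$ to the expected time. ∎

## 4 Which patterns can be joined quickly

### 4.1 The dichotomy

**Theorem 5.** Assume OVH. For every predicate $R$ that can be evaluated in constant time, the following are equivalent.

1. $R$ has a fast join at some $(\theta,\varepsilon)$.
2. $R$ has a fast join at every $(\theta,\varepsilon)$.
3. $R$ has finite VC dimension and a fast test.

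The implication from 3 to 2 is Theorem 4. OVH is used only to show that a fast join forces finite VC dimension. The proof is in the Appendix.

### 4.2 Sequential and other patterns

Consider a database of $n$ sequences over $m$ events, of total length $S$. A sequential pattern is a word, and it occurs in a transaction if it is a subsequence of it. Trying every extension of every frequent pattern costs $m$ support counts per pattern.

**Corollary 6.** Let $N$ patterns, including the empty one, have support above $\theta'$. Let every frequent pattern have length less than $\ell$. Then the frequent patterns can be listed without error in expected time
$$\tilde O\big(S+n\,(N+\ell m)\,m^{1-\nu}\big),\qquad \nu=\Omega\big(\varepsilon/\ln(2/(\varepsilon\theta))\big).$$
Here $\tilde O$ also hides a factor $\log S$. The exponent $\nu$ does not depend on the lengths of the sequences or patterns.

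Theorem 4 also applies to the following predicates.

- **Semialgebraic predicates.** These are fixed Boolean combinations of polynomial inequalities in a fixed number of real variables. They have finite VC dimension, and range searching [2] gives a fast test on the real RAM. Examples are relations between time intervals, ancestry in trees (through preorder and postorder numbers), and proximity of points in fixed dimension.
- **A fixed polynomial equation $f(u,v)=0$ over any field with unit-cost arithmetic.** The sets $N(u)$ are zero sets of functions from a finite-dimensional space, so the VC dimension is finite. For the test, multiply the equations in groups of $w^c$, for a small $c>0$. Then evaluate all the products at all points by rectangular matrix multiplication [14].

On the other side, take time-stamped logs that allow simultaneous events, and the pattern "$a$ occurs one time unit before $b$". If each event occurs a bounded number of times per log, the predicate is semialgebraic. Without such a bound its VC dimension is infinite, and OVH excludes a fast join. That part of Theorem 5 uses only finitely many values in each reduction, so the cost of evaluating the predicate is irrelevant to it.

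### 4.3 Limits of LSH

Lemma 1 yields hash families in the usual sense, and their dependence on $\theta$ and $\varepsilon$ is optimal.

**Theorem 7.**

(a) Every finite predicate of VC dimension at most $d$ has gain at least $\gamma=\Omega\big(\varepsilon/(d\ln(2/(\varepsilon\theta)))\big)$.

(b) For all $\theta,\varepsilon\le1/4$, some finite predicate of VC dimension two has gain $O\big(\varepsilon/\ln(1/(\varepsilon\theta))\big)$.

The constants in both bounds are absolute.

The predicate behind sequential patterns is $u<v$, which has VC dimension one. Its gain is therefore bounded below independently of the sequence length. Its oblivious gain is not.

**Theorem 8.** For fixed $\theta$ and $\varepsilon$, the oblivious gain of $u<v$ on $\{1,\dots,L\}$ is $\Theta(1/\ln\ln L)$ as $L\to\infty$.

## 5 Conclusion

For constant threshold and tolerance, and under OVH, two properties of a single transaction decide whether the Apriori join is subquadratic: finite VC dimension and a fast test. When both hold, one hashing algorithm achieves the speed-up. It remains open to classify joins of three or more lists, and to find the best dependence of the exponent on the VC dimension.

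## References

1. A. Abboud, A. Rubinstein, R. Williams. Distributed PCP theorems for hardness of approximation in P. FOCS 2017.
2. P. K. Agarwal, J. Matoušek. On range searching with semialgebraic sets. *Discrete Comput. Geom.* 11, 1994.
3. R. Agrawal, R. Srikant. Fast algorithms for mining association rules in large databases. VLDB 1994.
4. R. Agrawal, R. Srikant. Mining sequential patterns. ICDE 1995.
5. T. D. Ahle. Optimal Las Vegas locality sensitive data structures. FOCS 2017.
6. T. D. Ahle, J. B. T. Knudsen. Subsets and supermajorities: optimal hashing-based set similarity search. FOCS 2020.
7. T. D. Ahle, R. Pagh, I. Razenshteyn, F. Silvestri. On the complexity of inner product similarity join. PODS 2016.
8. J. Alman, T. M. Chan, R. Williams. Polynomial representations of threshold functions and algorithmic applications. FOCS 2016.
9. A. Andoni, I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. STOC 2015.
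10. D. Bera, R. Pratap. Frequent-itemset mining using locality-sensitive hashing. arXiv:1603.01682, 2016.
11. T. M. Chan. Orthogonal range searching in moderate dimensions: k-d trees and range trees strike back. SoCG 2017.
12. B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* 4, 1989.
13. T. Christiani, R. Pagh. Set similarity search beyond MinHash. STOC 2017.
14. D. Coppersmith. Rapid multiplication of rectangular matrices. *SIAM J. Comput.* 11, 1982.
15. G. Ducoffe, M. Habib, L. Viennot. Diameter computation on H-minor free graphs and graphs of bounded (distance) VC-dimension. SODA 2020.
16. D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69, 1995.
17. I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Comput. Complexity* 8, 1999.
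18. E. Ordentlich, M. J. Weinberger. A distribution dependent refinement of Pinsker's inequality. *IEEE Trans. Inf. Theory* 51, 2005.
19. R. Pagh. Locality-sensitive hashing without false negatives. SODA 2016.
20. A. Rubinstein. Hardness of approximate nearest neighbor search. STOC 2018.
21. S. Srinivasan, A. Yehudayoff. The discrepancy of greater-than. arXiv preprint, 2023.
22. R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.* 348, 2005.

## Appendix

### Proof of Lemma 1

Restrict all sets $N(u)$ to $B'$. The distance between two values $u,u'$ of $A'$ is $|N(u)\triangle N(u')|/|B'|$. Put $\eta_j=2^{-j}\eta$, and let $J$ be the least $j\ge0$ with $\eta_j<1/|B'|$.

For $0\le j\le J$, choose a maximal set $C_j$ of values at pairwise distances above $\eta_j$. By Haussler's theorem, $|C_j|\le(30/\eta_j)^d$. By maximality, each value $u$ has a member $c_j(u)\in C_j$ within distance $\eta_j$. In particular, $N(c_J(u))=N(u)$.

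Take the nonempty rectangles among the following:

- at level $0$, the rectangles $\{u:c_0(u)=c\}\times N(c)$;
- at level $j\ge1$, the rectangles $\{u:c_{j-1}(u)=c,\ c_j(u)=c'\}\times\big(N(c')\setminus N(c)\big)$.

A pair $(u,v)\in R$ is covered at the first level $j$ with $v\in N(c_j(u))$.

Level $0$ has at most $(30/\eta)^d$ rectangles, of total area at most $r+\eta$. Level $j\ge1$ has at most $(30/\eta_j)^{2d}$ rectangles, of total area at most $\eta_{j-1}+\eta_j=3\eta_j$.

By concavity, $k$ rectangles of total area $\alpha$ contribute at most $k^\gamma\alpha^{1-\gamma}$ to the sum. Our choice of $\gamma$ gives $(30/\eta)^{3d\gamma}=e^{\varepsilon/8}$ and $3d\gamma\le1/2$. Hence level $0$ contributes at most
$$(30/\eta)^{d\gamma}\,\eta^{-\gamma}(r+\eta)\le e^{\varepsilon/8}(r+\eta),$$
and level $j\ge1$ contributes at most
$$3\eta_j\,(30/\eta_j)^{3d\gamma}\le3\eta\,e^{\varepsilon/8}\,2^{-j/2}.$$
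The total is at most $e^{\varepsilon/8}(r+9\eta)$, and $9\eta=\varepsilon\theta/8$.

All neighbourhoods and distances take time $O(L^2m)$ to compute. There are $O(\log m)$ levels, each with at most $L$ nonempty rectangles. ∎

### Proof of Lemma 2

Sample $k=\lceil m^\lambda\rceil$ values of $B$ uniformly and independently. Group the values $u$ of $A$ by the intersection of $N(u)$ with the sample, and choose a representative in each group. This takes time $\tilde O(mk)$. By the Sauer–Shelah lemma, there are $L\le(k+1)^d=O(m^{1/5})$ groups.

Use the distance from the previous proof, now on $B$. Two values at distance above $3\ln m/k$ fall in the same group with probability at most $m^{-3}$. So, with probability at least $1-1/m$, every value is within that distance of its representative. The expected number of changed pairs is therefore at most
$$m^2\big(3\ln m/k+1/m\big)=\tilde O(m^{2-\lambda}).$$

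The lost pairs of a group $C$ with representative $c$ are the pairs of $R$ in $C\times(B\setminus N(c))$. Cut these rectangles into pieces with sides at most $w=\lceil m^{\lambda/4}\rceil$. There are at most $(m/w+L)(m/w+1)=O(m^2/w^2)$ pieces. Test each piece, and search it exhaustively if the answer is yes.

The tests cost $O(m^2w^{-\delta})$. Each searched piece contains a changed pair, so the searches cost $\tilde O(w^2m^{2-\lambda})=\tilde O(m^{2-\lambda/2})$ in expectation. ∎

### Proof of Lemma 3

**Splitting a rectangle.** Give a rectangle $X$ the potential $\pi(X)=(|X|/m^2)^{1-\gamma}$. Call $X$ a *leaf* if $|X|\le m^{2-\lambda}$, or if the average support of its pairs exceeds $(1-\varepsilon/2)\theta$. All pairs in a leaf become candidates, and the leaf is not processed further.

To *split* a non-leaf $X$ on transaction $t$, replace it by the rectangles that Lemma 1 gives for its values in $t$. The mean over $t$ of the relative area of $R$ in $X$ is the average support in $X$. For uniform $t$, the new rectangles therefore have expected total potential at most
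$$e^{\varepsilon/8}\Big(1-\frac{3\varepsilon}8\Big)\theta\,\pi(X)\le e^{-\varepsilon/4}\theta\,\pi(X).\tag{1}$$

**A Turán system.** Put $\theta_1=e^{-\varepsilon/8}\theta$. For a positive integer $K$, let $n_2=\lceil K/(\theta-\theta_1)\rceil$. Choose the least $K$ with
$$2n_1n_2\,e^{-\varepsilon K/8}\le\tfrac12.\tag{2}$$
Then $K$ and $n_2$ are $O(1+\log n_1)$.

A random $K$-subset of $\{1,\dots,n_2\}$ lies inside a given set of size at least $\theta n_2$ with probability at least $(\theta-K/n_2)^K\ge\theta_1^K$. There are at most $2^{n_2}$ such sets. So the greedy algorithm finds a family $\mathcal T$ of at most $2n_2\theta_1^{-K}$ subsets of size $K$, such that every set of size at least $\theta n_2$ contains one of them. This takes time $2^{O(n_2)}$, which is polynomial in $n_1$.

**The recursion.** A *phase* on a rectangle $X$ draws fresh independent uniform $r_1,\dots,r_{n_2}\in\mathbb Z_{n_1}$. It has one branch for each $z\in\mathbb Z_{n_1}$ and each $I\in\mathcal T$. The branch starts from $X$. For each $i\in I$ in turn, it splits all its current non-leaves on transaction $r_i+z$. Each non-leaf remaining at the end starts a new phase. The first phase is on $A\times B$.

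Within one branch, the $K$ transactions are independent and uniform. By (1) and (2), the rectangles that start new phases have expected total potential at most
$$n_1|\mathcal T|\,(e^{-\varepsilon/4}\theta)^K\,\pi(X)\le\pi(X)/2.$$
All rectangles met during the phase have expected total potential at most $n_1|\mathcal T|(K+1)\pi(X)$. Let $\Pi$ be the total potential of all rectangles ever met, counted with multiplicity. Summing a geometric series shows that $\mathbb E\,\Pi$ is polynomial in $n_1$.

**Cost.** At most $m^\lambda\Pi$ rectangles have more than $m^{2-\lambda}$ pairs. In particular, the recursion ends with probability one. For each such rectangle, computing the average support and a split takes time $n_1\tilde O(m^{7/5})$. Since $\lambda\le1/5$, this gives the first term of the bound.

If the average support in $X$ exceeds $(1-\varepsilon/2)\theta$, then at least an $\varepsilon\theta/4$ fraction of its pairs have support above $(1-3\varepsilon/4)\theta$. So every leaf has at most $\beta m^2$ pairs, where
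$$\beta=m^{-\lambda}+\frac{4Z_1}{\varepsilon\theta m^2}.$$
The leaves together contain at most $m^2\beta^\gamma\,\Pi$ pairs, which gives the second term.

**No pair is missed.** Let a frequent pair lie in $X$ at the start of a phase. By averaging over $z$, there is a shift for which the pair satisfies $R$ in transaction $r_i+z$ for at least $\theta n_2$ indices $i$. These indices contain some $I\in\mathcal T$. In branch $(z,I)$ every split retains the pair. It therefore reaches a leaf or starts another phase. Since the recursion ends, it reaches a leaf. ∎

### Proof of Theorem 5

Theorem 4 gives $3\Rightarrow2$, and $2\Rightarrow1$ is trivial. Assume 1, with exponent $\nu\le1/2$.

Run the join for ten times its expected time bound for $Z=0$. Answer yes if it has not stopped or if it outputs a pair. When $Z=0$, the answer is yes with probability at most $1/3+1/10$. When a frequent pair exists, the answer is yes with probability at least $2/3$. By repetition, we distinguish these two cases in time $\tilde O(nm^{2-2\nu})$, with error at most $m^{-2}$.

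For $n=1$ this is a fast test.

Now suppose that $R$ has infinite VC dimension. Fix any $c$, and take an Orthogonal Vectors instance of dimension $k=\lceil c\log m\rceil$. Choose the constant $T$ in Rubinstein's protocol so that Merlin has $O(m^\nu)$ possible messages. For a given message, repeat the rest of the protocol $\lceil\log_2(1/\theta')\rceil$ times independently, and accept only if every run accepts. Non-orthogonal vectors are then accepted with probability at most $\theta'$. There are $n=\log^{O(1)}m$ coin sequences, and Bob's combined message lies in a set $\Omega$ of constant size.

Since the VC dimension is infinite, there are values $v_\omega$ for $\omega\in\Omega$ and $u_S$ for $S\subseteq\Omega$ such that
$$(u_S,v_\omega)\in R\iff\omega\in S.$$
These finitely many values are built into the reduction.

For each message of Merlin, form a join instance with one transaction per coin sequence. A vector of Bob gets the value $v_\omega$, where $\omega$ is the message he would send. A vector of Alice gets the value $u_S$, where $S$ is the set of messages she would accept. The support of a pair is then its acceptance probability.

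If no pair is orthogonal, every instance has $Z=0$. Otherwise some instance has a pair of support $1$. So we solve Orthogonal Vectors in time $\tilde O(m^{2-\nu})$. As $\nu$ does not depend on $c$, this contradicts OVH. ∎

### Proof of Corollary 6

For a pattern, let $x_t$ be the earliest position at which an occurrence in sequence $t$ ends. Put $x_t=0$ for the empty pattern, and $x_t=S+1$ if the pattern is absent. For an event, let $y_t$ be its last position in sequence $t$, or $0$ if it is absent. The pattern followed by the event occurs in $t$ exactly when $x_t<y_t$.

This predicate has VC dimension one. Comparing a minimum with a maximum is an error-free test with $\delta=1$.

At each level, cut the frequent patterns into groups of at most $m$, and join each group with the $m$ events by Theorem 4. There are at most $N/m+\ell$ joins, and their parameters $Z_i$ sum to at most $N$. Since
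$$m^{2-2\nu}(1+Z_i)^\nu\le m^{1-\nu}(m+1+Z_i),$$
their total cost is as claimed. The vector of each new frequent pattern is obtained by $n$ binary searches in position lists, which are built once. ∎

### Proof of Theorem 7(a)

After duplicates are removed, a cover from Lemma 1 has at most $Q=2^{|U|+|V|}$ rectangles. Fix $\beta\in(0,1)$, and let $\zeta=\varepsilon\theta\beta/2$. In an instance with $Z\le\zeta|A||B|$, every rectangle of area above $\beta$ has average support at most $(1-\varepsilon/2)\theta$.

Build a weighted tree whose root is $A\times B$, with weight $1$. A node of area at most $\beta$ is a leaf. Any other node, of weight $w$, has as children the rectangles of its covers for all $n$ transactions, each with weight $w/(\theta n)$.

By the calculation in (1), the sum of $\text{weight}\times\text{area}^{1-\gamma}$ at depth $j$ is at most $e^{-\varepsilon j/4}$. Put $D=1/(1-e^{-\varepsilon/4})$. Then:

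- the internal nodes have total weight at most $D\beta^{\gamma-1}$;
- the leaves have total weight at most $W=QD\beta^{\gamma-1}/\theta$;
- the leaves have total weighted area at most $D\beta^\gamma$.

A frequent pair in an internal node lies in at least $\theta n$ of its children. The weight of the internal nodes at depth $j$ tends to zero. So the leaves containing a given frequent pair have total weight at least $1$.

Choose at most one leaf, each with probability equal to its weight divided by $W$, and let exactly its pairs collide. This attains $p_1=1/W$ and $p_2=D\beta^\gamma/W=\theta\beta/Q$. As $\beta\to0$, the ratio $\ln p_1/\ln p_2$ tends to $1-\gamma$. ∎

### Proof of Theorem 7(b)

For a nonnegative function $F$ of mean $1$, write $\operatorname{Ent}F=\mathbb E[F\ln F]$.

**Lemma 9.** Let $P$ be a distribution on $U\times V$ with rational marginals $p,q$, and let $0<\xi<1/2$. Suppose that all nonnegative $F,G$ with $\mathbb E_pF=\mathbb E_qG=1$ satisfy
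$$\mathbb E_P[FG]\le1+\xi(\operatorname{Ent}F+\operatorname{Ent}G).\tag{3}$$
Let $A,B$ be lists with empirical distributions $p^{\otimes k},q^{\otimes k}$. Draw a pair from $P^{\otimes k}$, choosing uniformly among equal entries. If random maps make a uniform pair collide with probability at most $p_2$, then the drawn pair collides with probability at most $p_2^{1-2\xi}$.

*Proof.* Let $s=1/(1-\xi)$. Jensen's inequality gives $\mathbb E[F\cdot F^{s-1}]\ge e^{(s-1)\operatorname{Ent}F}$, so $\|F\|_s\ge e^{\xi\operatorname{Ent}F}$. With (3) and homogeneity, this shows that $\mathbb E_P[FG]\le\|F\|_s\|G\|_s$ for all nonnegative $F,G$. Applying this to one coordinate at a time gives the same inequality for $P^{\otimes k}$. So a rectangle of area $\alpha$ contains the drawn pair with probability at most $\alpha^{1-\xi}$.

For fixed maps, the colliding pairs form rectangles with disjoint sides. Their areas satisfy $\sum\sqrt{\alpha_i}\le1$, by the Cauchy–Schwarz inequality. Hölder's inequality then gives $\sum\alpha_i^{1-\xi}\le(\sum\alpha_i)^{1-2\xi}$. Average over the maps using Jensen's inequality. ∎

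Suppose that, as $k\to\infty$, the drawn pair is frequent and a uniform pair is infrequent, each with probability tending to one. Then Lemma 9 gives $p_1\le p_2^{1-2\xi}$ for all attainable $p_1,p_2$, so the gain is at most $2\xi$. This conclusion is trivial when $\xi\ge1/2$.

Let $Q$ be a power of two with $1/(4\varepsilon)<Q\le1/(2\varepsilon)$. Let $R$ be *non-incidence* between points and lines in the projective plane of order $Q$. It has VC dimension two. We use two distributions.

**First distribution.** Take distinct lines $v,v'$ meeting at $u'$, and another point $u$ on $v'$. Of these four point–line pairs, only $(u,v)$ is in $R$.

Choose a rational $b>0$ with $(1-2\varepsilon)\theta\le b^2<\theta'$. Define $P$ on the four pairs by $p(u)=q(v)=b$ and $P(u,v)=(1+\varepsilon)\theta$. This is possible because $(1+\varepsilon)\theta\le b<1/2$. With $n=k$, the law of large numbers gives the two required limits.

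Put $a=bF(u)$ and $a'=bG(v)$. Since $0\le P(u,v)-b^2\le6\varepsilon b^2$,
$$\mathbb E_P[FG]-1=\big(P(u,v)-b^2\big)\frac{(a-b)(a'-b)}{b^2(1-b)^2}\le12\varepsilon\big((a-b)^2+(a'-b)^2\big).$$
The refined Pinsker inequality [18] states that
$$\operatorname{Ent}F\ge\frac{\ln((1-b)/b)}{1-2b}\,(a-b)^2.$$
The coefficient is at least $\ln(1/b)\ge\frac12\ln(1/\theta)$. So (3) holds with $\xi=24\varepsilon/\ln(1/\theta)$.

**Second distribution.** Let $P$ be uniform on non-incident pairs and $I$ uniform on incident pairs. The incident pairs have area $\kappa=(Q+1)/(Q^2+Q+1)>\varepsilon$.

Use $P$ in $k=\lceil\theta n\rceil$ transactions, and a fixed incident pair in the others. The drawn pair is always frequent. The support of a uniform pair tends to $(1-\kappa)\theta<\theta'$.

The uniform distribution is $(1-\kappa)P+\kappa I$, so
$$\mathbb E_P[FG]-1=\frac{\kappa}{1-\kappa}\big(1-\mathbb E_I[FG]\big),\qquad\frac{\kappa}{1-\kappa}\le6\varepsilon.$$

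Let $M=Q^{1/4}$, $F_0=\min(F,M)$ and $G_0=\min(G,M)$. The function $\psi(x)=x\ln x-x+1$ has $\mathbb E\,\psi(F)=\operatorname{Ent}F$. It satisfies $\psi(x)\ge(x-M)\ln M$ for $x\ge M$, and $\psi(x)\ge(x-1)^2/(2M)$ for $x\le M$. Also $\psi(F_0)\le\psi(F)$. Hence
$$1-\mathbb EF_0\le\frac{\operatorname{Ent}F}{\ln M},\qquad\operatorname{Var}F_0\le2M\operatorname{Ent}F,$$
and likewise for $G$.

The normalized incidence matrix has second singular value $\sqrt Q/(Q+1)\le M^{-2}$. Therefore
$$\mathbb E_I[FG]\ge\mathbb EF_0\,\mathbb EG_0-M^{-2}\sqrt{\operatorname{Var}F_0\operatorname{Var}G_0}\ge1-\Big(\frac1{\ln M}+\frac1M\Big)(\operatorname{Ent}F+\operatorname{Ent}G).$$
So (3) holds with $\xi=48\varepsilon/\ln Q$. Since $Q^3\ge4Q>1/\varepsilon$, this is at most $144\varepsilon/\ln(1/\varepsilon)$.

The smaller of the two bounds on the gain is $O(\varepsilon/\ln(1/(\varepsilon\theta)))$. ∎

### Proof of Theorem 8

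**Construction.** Write the values with $\ell=\lceil\log_2(L+1)\rceil$ bits, most significant first. Choose a transaction $t$ and a bit position $i$ uniformly. If bit $i$ of $x_t$ is $0$, hash $x$ to the first $i-1$ bits of $x_t$. If bit $i$ of $y_t$ is $1$, hash $y$ to the first $i-1$ bits of $y_t$. In the remaining cases use two distinct dummy values.

The collision probability is exactly $\operatorname{supp}(x,y)/\ell$. So the oblivious gain is at least $\ln(\theta/\theta')/\ln(\ell/\theta')=\Omega(1/\ln\ln L)$.

**Impossibility.** Let $H=\sum_{i\le L}1/i$, and take $L$ so large that $H>8/\theta'$. Define a distribution on pairs $u<v$ by
$$P_1(u,v)=\frac1{L(H-1)(v-u)}.$$
Let $P_0$ be its transpose. For complex $z$, put $P_z=P_0+z(P_1-P_0)$, viewed as an $L\times L$ matrix.

The row and column sums of $P_0$ are at most $H/(L(H-1))$, and this also bounds its operator norm. By Hilbert's inequality, the matrix with entries $1/(v-u)$ off the diagonal and $0$ on it has norm at most $\pi$. Hence, for $|z|\le H$,
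$$L\|P_z\|\le\frac{H+\pi|z|}{H-1}\le9.$$

Take oblivious families with parameters $p_1,p_2$, and use the one for $n=\lceil6\ln(1/p_2)/\theta'\rceil$. Define the polynomial
$$f(z)=\mathbb E_{h,g}\sum_{h(x)=g(y)}P_z^{\otimes n}(x,y).$$
For $z\in[0,1]$, this is the collision probability of a pair in which each transaction satisfies $x_t<y_t$ independently with probability $z$. It has three properties.

- We have $f(1)\ge p_1$.
- For $0\le z\le\theta'/2$, Chernoff's bound gives $0\le f(z)\le p_2+e^{-\theta'n/6}\le2p_2$.
- For $|z|\le H$, we have $|f(z)|\le9^n$. Indeed, a bucket $S\times T$ contributes at most $\|P_z\|^n\sqrt{|S||T|}$ in absolute value, and these square roots sum to at most $L^n$.

Substitute $z=\theta'(2+w+1/w)/8$. The circle $|w|=1$ maps onto $[0,\theta'/2]$, and the circle $|w|=H$ maps into $|z|\le H$. The point $z=1$ comes from some real $w_1\in(1,8/\theta')$. With $\omega=\ln w_1/\ln H$, Hadamard's three-circles theorem gives
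$$p_1\le(2p_2)^{1-\omega}\,9^{n\omega}.$$

Concatenating $k$ independent hashes replaces $(p_1,p_2)$ by $(p_1^k,p_2^k)$. Apply the last inequality to these, take logarithms, and let $k\to\infty$. We obtain
$$1-\frac{\ln p_1}{\ln p_2}\le\omega\Big(1+\frac{6\ln9}{\theta'}\Big)=O\Big(\frac1{\ln\ln L}\Big).\qquad∎$$
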